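# A dyadic inexact criterion for parallel splitting methods with a bounded average number of inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study separable variational inequalities with linear constraints whose mapping is Lipschitz continuous but monotone only on the feasible set. The inexact parallel splitting augmented Lagrangian method can diverge on such problems, although it still solves their proximal subproblems. We ask how accurately these subproblems must be solved, and show that it suffices to reduce the warm-start error by a fixed factor on average. The factor is prescribed by the powers of two that divide the iteration indices. With a matching correction step, this gives a deterministic method whose KKT residual after $t$ splitting steps is $O(1/t)$, with no logarithmic factor. The result holds when the block sets are polyhedral and the feasible set is bounded, and also when there are no block constraints. The method needs bounds on the Lipschitz and condition constants. For decentralized problems in which only the average mapping is strongly monotone, it attains the complexities known to be optimal for gossip methods when every local mapping is strongly monotone.

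**Keywords:** variational inequalities; inexact criterion; parallel splitting; proximal point method; warm start

## 1 Introduction

The subject of this paper is the variational inequality (VI) of finding $v^*\in\Omega$ such that

$$\langle v-v^*,Q(v^*)\rangle\ge0,\quad\forall v\in\Omega,\tag{1}$$

where

$$v=\begin{pmatrix}x\\y\end{pmatrix},\qquad Q(v)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\qquad\Omega=\{v\in\mathcal X\times\mathcal Y\mid Ax+By=b\}.\tag{2}$$

The sets $\mathcal X$ and $\mathcal Y$ are closed and convex, $v\in\mathbb R^n$ and $b\in\mathbb R^m$. We put $M=[A,B]$, $\mathcal C=\mathcal X\times\mathcal Y$ and $\mathcal W=\mathcal C\times\mathbb R^m$. For $w=(v,\lambda)$ we put $F(w)=(Q(v)-M^T\lambda,\ Mv-b)$.

Splitting methods avoid the projection onto $\Omega$. He [1] introduced a parallel splitting augmented Lagrangian method, and inexact versions with closed-form steps were given in [2, 3]. Kou, Li and Wang [4] relaxed the inexact criterion further. Their method, which we call KLW, uses a positive definite matrix $H$ and the predictor

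$$\hat\lambda=\lambda-H(Mv-b),\quad\hat x=P_{\mathcal X}\Big[x-\frac{f(x)-A^T\hat\lambda}{r}\Big],\quad\hat y=P_{\mathcal Y}\Big[y-\frac{g(y)-B^T\hat\lambda}{s}\Big].\tag{3}$$

Write $(\Delta x,\Delta y,\Delta\lambda)=w-\hat w$ and fix $\nu\in(0,1)$. The parameter $r$ is increased from $r_0$ until

$$\langle\Delta x,f(x)-f(\hat x)\rangle+\|A\Delta x\|_H^2\le\nu\Big(r\|\Delta x\|^2+\big\|A\Delta x-\tfrac12H^{-1}\Delta\lambda\big\|_H^2\Big),\tag{4}$$

and $s$ is found from $s_0$ in the same way. For $\gamma\in(0,2)$, the new iterate is $w^+=P_{\mathcal W}[w-\gamma\alpha F(\hat w)]$, where

$$d=\big(r\Delta x-f(x)+f(\hat x),\ s\Delta y-g(y)+g(\hat y),\ M\hat v-b\big),\qquad\alpha=\frac{\langle w-\hat w,d\rangle}{\|d\|^2}.\tag{5}$$

If $f$ and $g$ are monotone and Lipschitz continuous, the fixed relative accuracy (4) gives an ergodic $O(1/t)$ rate. As in the hybrid proximal methods [5], the reason is that $d$ is an *exact* value at $\hat w$ of a monotone operator, however inexact the predictor is.

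Problem (1) itself involves $Q$ only on $\Omega$. In a consensus problem, for example, only the sum of the blocks has to be monotone. In that situation an infeasible predictor supplies no exact value of a monotone operator, and KLW can diverge (Section 5.1). The elicitable and semimonotone frameworks [6, 7] treat nonmonotone blocks, but they impose inequalities at infeasible points as well. Without such inequalities, a splitting method can still solve the proximal subproblems of (1), though only approximately. This leads to our question: **is a fixed amount of work per subproblem still enough for the $O(1/t)$ rate?**

The criteria known to us do not give this. The proximal point method tolerates summable errors [8], and the accelerated versions in [9, 10] require polynomially decreasing errors. A linearly convergent inner method is then charged about $\log k$ iterations for the $k$th subproblem. For the extragradient method, the relative error permitted in [11] tends to zero with the modulus of strong monotonicity. A logarithm of the same origin appears in decentralized methods that use several gossip rounds per iteration [12, 13]. The optimal method of [14] avoids it by assuming that every local mapping is strongly monotone. In convex minimization, a related logarithm was removed by randomization [15].

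We answer the question affirmatively, with the work counted on average. Our criterion asks for high accuracy only next to indices that are divisible by a high power of two. We prove the following.

- If the solution sets of the subproblems are Lipschitz stable, the proximal residual after $N=2^K$ subproblems is $O(1/N)$. Only $O(N)$ halvings of the inner error are required in total (Theorem 4.1).
- If $\mathcal X,\mathcal Y$ are polyhedral and $\Omega$ is bounded, then $O(N)$ iterations of KLW suffice (Theorem 4.2).
- If $\mathcal C=\mathbb R^n$, then $17N$ evaluations of $Q$ and $O(\chi N)$ matrix-vector products suffice, where $\chi$ is the condition number of $M$. Under strong monotonicity on $\Omega$, restarting gives linear convergence with no extra logarithm (Theorem 4.3).

The order $1/t$ for the residual cannot be improved by dimension-free deterministic first-order methods, even without constraints [16]. With exact subproblems it is attained in [17, 18]. The structure of exact optimal methods, including their construction by joining shorter ones, is studied in [19, 20], and schedules governed by powers of two appear in [21]. Our correction step follows this line of ideas. The new point is that two runs can be joined with enough slack to absorb the inner errors at the joint, while the total loss over all levels stays bounded.

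Section 2 contains the assumptions and two known lemmas. Section 3 states the method, and Section 4 proves the rates. Examples are given in Section 5 and conclusions in Section 6.

## 2 Preliminaries

Norms without a subscript are Euclidean, and $N_\Omega$ is the normal cone of $\Omega$. We assume the following throughout.

(A1) The projections onto $\mathcal X$ and $\mathcal Y$ are available.

(A2) The mappings $f$ and $g$ are Lipschitz continuous on $\mathcal X$ and $\mathcal Y$, with a known constant $L>0$.

(A3) The mapping $Q$ is monotone on $\Omega$, and (1) has a solution $v^*$.

By (A3), the operator $T=Q/(4L)+N_\Omega$ is monotone. The *subproblem with center* $u\in\mathbb R^n$ is the VI (1)-(2) with $Q(v)$ replaced by $Q(v)+4L(v-u)$. It is separable, and by (A2) its blocks are strongly monotone on all of $\mathcal X$ and $\mathcal Y$. Its unique solution $J(u)$ satisfies

$$u-J(u)\in T(J(u)).\tag{6}$$

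Hence $J$ and $I-J$ are nonexpansive, and $J(v^*)=v^*$.

An inner method carries multipliers in addition to $v$. We measure its error as follows.

**Definition 2.1** Let $\mathcal E$ be a Euclidean space and $\kappa\ge1$. A family of nonempty closed sets $S(u)\subseteq\{J(u)\}\times\mathcal E$ is called *$\kappa$-stable* if

$$\operatorname{dist}(w,S(u'))\le\operatorname{dist}(w,S(u))+\kappa\|u-u'\|,\quad\forall w,u,u'.\tag{7}$$

In our applications, $S(u)$ is the set of KKT points of the subproblem.

**Lemma 2.1** (Hoffman [22]) *For every matrix $G$ there is a constant $C_G$ with the following property. Whenever the polyhedron $\{z\mid Gz\le a\}$ is nonempty, the distance of any point $z$ from it is at most $C_G\|(Gz-a)_+\|$.*

**Lemma 2.2** ([4], Remarks 3.1 and 3.2 and Corollary 4.1) *Apply one KLW iteration at $w\in\mathcal W$ to a problem of the form* (1)-(2) *whose blocks are monotone and Lipschitz continuous on $\mathcal X$ and $\mathcal Y$. Then, for every KKT point $w^*$ of that problem,*

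$$d\in F(\hat w)+N_{\mathcal W}(\hat w),\qquad\|d\|\le C_2\|w-\hat w\|,\qquad\|w^+-w^*\|^2\le\|w-w^*\|^2-C_1\|w-\hat w\|^2.$$

*The constants $C_1,C_2>0$ depend only on the parameters of the method, $\|M\|$ and the Lipschitz constants.*

## 3 The method with the dyadic criterion

For $k\ge1$, let $2^{j_k}$ be the largest power of two dividing $k$, and put $j_0=0$. Fix a $\kappa$-stable family $S$. For $j\ge0$ define

$$c_j=\frac{5\cdot2^{-j}-4^{-j}}4,\qquad\rho_j=\frac{5\cdot2^{-j}-3\cdot4^{-j}}4,\qquad\delta_j=\frac{2^{-j}}{70\kappa}.$$

Then $c_0=1$ and $\rho_0=\frac12$, and direct computation gives

$$c_{j+1}=c_j-\rho_{j+1},\qquad2\rho_{j+1}-\rho_j=\tfrac38\,4^{-j},\qquad0<\rho_j<2\rho_{j+1}\le c_j\le\min\{1,\tfrac54\,2^{-j}\}.\tag{8}$$

**The inexact method with the dyadic criterion**

**Step 0** Choose $w^0\in\mathbb R^n\times\mathcal E$, with first component $v^0$. Set $z^0=v^0$, $q^0=0$ and $k=1$.

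**Step 1** Prediction: set $u^k=z^{k-1}+q^{k-1}$. Starting from $w^{k-1}$, run an inner method on the subproblem with center $u^k$. It must return a point $w^k$, with first component $v^k$, such that

$$\operatorname{dist}(w^k,S(u^k))\le\delta_{j_{k-1}}\delta_{j_k}\operatorname{dist}(w^{k-1},S(u^k)).\tag{9}$$

**Step 2** Output: if $k$ is a power of two, report $w^k$.

**Step 3** Correction: with $j=j_k$ and $l=k-2^j$, set

$$\begin{aligned}h^k&=u^k-v^k-q^l+c_j(v^k-z^l),\\z^k&=v^k-\frac{h^k}{4\rho_{j+1}},\\q^k&=q^l+c_j(z^l-z^k)+\rho_{j+1}(v^k-z^l).\end{aligned}\tag{10}$$

Increase $k$ by one and return to Step 1.

**Remark 3.1** For $N=2^K$ we have $\sum_{k=1}^Nj_k=N-1$, and so

$$\sum_{k=1}^N(j_{k-1}+j_k)\le2N.\tag{11}$$

Thus (9) asks on average for at most $2+2\log_2(70\kappa)$ halvings of the warm-start error, whatever $N$ is. The distances in (9) need not be computed. In Section 4 we enforce (9) by prescribing the number of inner iterations.

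**Remark 3.2** The correction has fixed scalar coefficients, so each block performs it separately. After step $k$, only the pairs $(z^l,q^l)$ for which $l$ arises from $k$ by setting trailing binary digits to zero are needed again. There are $O(\log k)$ of them.

**Remark 3.3** For the ordinary proximal point method, no fixed reduction factor $\theta>0$ is sufficient. Let $\theta\le\frac14$, $\Omega=\mathbb R^2=\mathbb C$ and $Q(v)=4L\theta\mathrm iv$. The point $v^+=J(v)-\mathrm i\theta(v-J(v))$ reduces the warm-start error by the factor $\theta$. However, $v^+=(1-\mathrm i\theta)v$, so this iteration diverges from every $v\ne0$.

## 4 Convergence

### 4.1 The rate of the outer iteration

We use the notation

$$\bar v^k=J(u^k),\qquad p^k=u^k-\bar v^k,$$

$$E_k=\operatorname{dist}(w^{k-1},S(u^k)),\qquad e_k=\operatorname{dist}(w^k,S(u^k)),\qquad\varepsilon_k=\delta_{j_{k-1}}E_k.$$

By (6), $p^k\in T(\bar v^k)$, although the method never computes this pair. Criterion (9) gives

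$$\|v^k-\bar v^k\|\le e_k\le\delta_{j_k}\varepsilon_k.\tag{12}$$

Let $l\ge0$ be a multiple of $2^j$ and let $k=l+2^j$. We denote by $\mathrm I(j,l)$ the inequality

$$\|p^k-q^l+c_j(\bar v^k-z^l)\|^2+\varepsilon_k^2\le\rho_j^2\big(\|\bar v^k-z^l\|^2+4\varepsilon_{l+1}^2\big).\tag{13}$$

It says that the subproblems $l+1,\dots,k$ together act as one inexact proximal step for $T-q^l$, with center $z^l$ and step size $1/c_j$. The first lemma is the identity by which two such steps are joined.

**Lemma 4.1** *Let $\rho>0$, and let $h_1,h_2,\xi_1,\xi_2$ satisfy $\langle h_2-h_1,\xi_2-\xi_1\rangle\ge\rho\|\xi_2-\xi_1\|^2$. Put $U=h_2-\frac\rho2\xi_1$ and $V=\rho(\xi_2-\xi_1)+\frac12h_1$. Then*

$$\Big\|h_2-\frac\rho2\xi_2\Big\|^2-\frac{\rho^2}4\|\xi_2\|^2\le\|U\|^2-\|V\|^2+\frac14\big(\|h_1\|^2-\rho^2\|\xi_1\|^2\big).$$

*Proof* The left side equals $\|h_2\|^2-\rho\langle h_2,\xi_2\rangle$. The right side equals

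$$\|h_2\|^2-\rho\langle h_2,\xi_1\rangle-\rho\langle h_1,\xi_2-\xi_1\rangle-\rho^2\|\xi_2-\xi_1\|^2.$$

The right side minus the left side is therefore $\rho\big(\langle h_2-h_1,\xi_2-\xi_1\rangle-\rho\|\xi_2-\xi_1\|^2\big)\ge0$. □

Next we estimate one correction step. For $k\ge1$ and $l=k-2^{j_k}$, let

$$D_k=\big(\|\bar v^k-z^l\|^2+4\varepsilon_{l+1}^2\big)^{1/2}.$$

**Lemma 4.2** *Let $j=j_k$, $l=k-2^j$ and $\rho=2\rho_{j+1}$. If* (9) *holds at step $k$ and $\mathrm I(j,l)$ holds, then*

$$e_k\le\delta_j\rho D_k,\qquad E_{k+1}\le4\kappa D_k,\qquad\|z^k-\bar v^k\|+2\varepsilon_{k+1}\le\tfrac23D_k.\tag{14}$$

*Proof* Put $\xi_1=\bar v^k-z^l$, $h_1=p^k-q^l+c_j\xi_1$ and $e=v^k-\bar v^k$. Then

$$v^k-z^l=\xi_1+e,\qquad h^k=h_1-(1-c_j)e.\tag{15}$$

By $\mathrm I(j,l)$, both $\|h_1\|$ and $\varepsilon_k$ are at most $\rho D_k$. With (12) this gives the first bound. It also gives

$$\|h^k\|\le(1+\delta_j)\rho D_k\le2\rho D_k,\qquad\|v^k-z^l\|\le2D_k.$$

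From (10) we have

$$u^k=h^k+(1-c_j)v^k+q^l+c_jz^l,\qquad u^{k+1}=(1-c_j)z^k+q^l+c_jz^l+\frac\rho2(v^k-z^l).$$

Since $z^k-v^k=-h^k/(2\rho)$, it follows that

$$\|u^{k+1}-u^k\|=\Big\|\frac\rho2(v^k-z^l)-\Big(1+\frac{1-c_j}{2\rho}\Big)h^k\Big\|\le(3\rho+1-c_j)D_k\le3D_k.$$

By (7), $E_{k+1}\le e_k+3\kappa D_k\le4\kappa D_k$. Finally,

$$\|z^k-\bar v^k\|+2\varepsilon_{k+1}\le\Big(\delta_j+\frac{1+\delta_j}2+8\kappa\delta_j\Big)D_k\le\Big(\frac12+\frac{19}{140}\Big)D_k\le\frac23D_k.\qquad\square$$

**Lemma 4.3** *Suppose that* (9) *holds at the steps $1,\dots,t$. Then $\mathrm I(j,l)$ holds whenever $2^j$ divides $l$ and $l+2^j\le t$.*

*Proof* We use induction on $j$. For $j=0$ we have $k=l+1$, and the first term of (13) vanishes because $u^k=z^l+q^l$. Since $4\rho_0^2=1$, the inequality holds.

Assume the assertion for $j$. Let $2^{j+1}$ divide $l$, and put $k=l+2^j$ and $k'=l+2^{j+1}\le t$. Then $j_k=j$, and both $\mathrm I(j,l)$ and $\mathrm I(j,k)$ hold. We keep $\rho,\xi_1,h_1,e$ from the previous proof and put

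$$\xi_2=\bar v^{k'}-z^l,\qquad h_2=p^{k'}-q^l+c_j\xi_2,\qquad\sigma=\rho_j/\rho,\qquad\eta=1-\sigma^2.$$

By (8), $\eta\ge1-\sigma\ge\frac3{10}2^{-j}$. The operator $T$ is monotone and $c_j\ge\rho$, so Lemma 4.1 applies. We bound the two parts of its right side separately.

(I) *The first half.* By $\mathrm I(j,l)$, $\|h_1\|^2\le\sigma^2\rho^2D_k^2$. Since $\|\xi_1\|^2=D_k^2-4\varepsilon_{l+1}^2$, we get

$$\frac14\big(\|h_1\|^2-\rho^2\|\xi_1\|^2\big)\le-\frac{\eta\rho^2}4D_k^2+\rho^2\varepsilon_{l+1}^2.\tag{16}$$

(II) *The second half.* By (10) and (15),

$$p^{k'}-q^k+c_j(\bar v^{k'}-z^k)=U-\frac\rho2e,\qquad\rho(\bar v^{k'}-z^k)=V-\Big(\rho+\frac{1-c_j}2\Big)e.$$

Both coefficients of $e$ lie in $[0,1]$. Hence $\mathrm I(j,k)$ and the triangle inequality give

$$\big(\|U\|^2+\varepsilon_{k'}^2\big)^{1/2}\le\sigma\|V\|+\tau,\qquad\tau:=2e_k+2\rho\varepsilon_{k+1}.$$

By (14) and the choice of $\delta_j$,

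$$\tau\le10\kappa\delta_j\rho D_k=\frac{2^{-j}}7\rho D_k\le\frac\eta2\rho D_k.$$

Since $\sigma^2+\eta=1$, the Cauchy-Schwarz inequality gives $(\sigma\|V\|+\tau)^2\le\|V\|^2+\tau^2/\eta$. Therefore

$$\|U\|^2-\|V\|^2\le-\varepsilon_{k'}^2+\frac{\eta\rho^2}4D_k^2.\tag{17}$$

We insert (16) and (17) into Lemma 4.1. The terms with $D_k$ cancel, and we obtain

$$\Big\|h_2-\frac\rho2\xi_2\Big\|^2+\varepsilon_{k'}^2\le\frac{\rho^2}4\big(\|\xi_2\|^2+4\varepsilon_{l+1}^2\big).$$

Because $\rho/2=\rho_{j+1}=c_j-c_{j+1}$, this is $\mathrm I(j+1,l)$. □

**Theorem 4.1** *Let $S$ be $\kappa$-stable and $R=\operatorname{dist}(w^0,S(v^*))$. If $N=2^K$ and* (9) *holds at the steps $1,\dots,N$, then*

$$\|u^N-J(u^N)\|\le\frac{3R}N,\qquad\operatorname{dist}(w^N,S(u^N))\le\frac R{20\kappa N^2}.\tag{18}$$

*Proof* We have $u^1=v^0$ and $\|v^0-v^*\|\le R$. So (7) gives $E_1\le2\kappa R$, and hence $\varepsilon_1\le R/35$. Since $0\in T(v^*)$, we also have $\langle p^N,\bar v^N-v^*\rangle\ge0$.

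Put $X^2=\|p^N\|^2+\varepsilon_N^2$ with $X\ge0$. We expand $\mathrm I(K,0)$ and use $\rho_K\le c_K$ to get

$$X^2\le2c_K\langle p^N,v^0-\bar v^N\rangle+4c_K^2\varepsilon_1^2\le2c_KRX+4c_K^2\varepsilon_1^2.$$

Thus $X\le2c_K(R+\varepsilon_1)\le3R/N$. This is the first bound. The second follows from $e_N\le\delta_KX$. □

**Remark 4.1** The proof uses only the monotonicity of $T$, (6) and (7). So Theorem 4.1 holds for the resolvent of any maximal monotone operator that has a zero.

### 4.2 Total cost for polyhedral sets

In this subsection $\mathcal C=\{v\mid Gv\le b'\}$ and $\Omega$ is bounded. We let $S(u)\subseteq\mathcal W$ be the set of KKT points of the subproblem with center $u$. It is nonempty because the constraints are linear. The next lemma uses the standard error-bound argument (compare [23]). We include the proof because the constants must not depend on $u$.

**Lemma 4.4** *The family $S$ is $\kappa$-stable for some $\kappa$. Moreover, there is $C_3>0$ such that, for all $u$ and all $w\in\mathcal W$, one KLW iteration on the subproblem with center $u$ gives*

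$$\operatorname{dist}^2(w^+,S(u))\le\operatorname{dist}^2(w,S(u))-C_3\min\{1,\operatorname{dist}^2(w,S(u))\}.\tag{19}$$

*Proof* Let $a(u)=Q(J(u))+4L(J(u)-u)$. The point $J(u)$ minimizes $\langle a(u),\cdot\rangle$ over $\Omega$. By linear programming duality, $(J(u),\lambda)\in S(u)$ if and only if some $\pi$ satisfies

$$\pi\ge0,\qquad M^T\lambda-G^T\pi=a(u),\qquad\langle b,\lambda\rangle-\langle b',\pi\rangle=\min_{v\in\Omega}\langle a(u),v\rangle.$$

The matrix of this system does not depend on $u$. Its right side is Lipschitz continuous in $u$, since $\Omega$ is bounded. As $J$ is nonexpansive, Lemma 2.1 gives (7).

For a set $\mathcal I$ of rows, let $\mathcal C_{\mathcal I}=\{v\in\mathcal C\mid G_{\mathcal I}v=b'_{\mathcal I}\}$. The sets $M\mathcal C_{\mathcal I}$ are closed, and there are finitely many of them. So there is $\delta^*>0$ such that $\mathcal C_{\mathcal I}$ meets $\Omega$ whenever it contains a point with $\|Mv-b\|<\delta^*$. Let $\hat w=(\hat v,\hat\lambda)$ and $d=(d_v,M\hat v-b)$ be as in Lemma 2.2, applied to the subproblem.

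If $\|d\|\ge\delta^*$, then $\|w-\hat w\|\ge\delta^*/C_2$.

If $\|d\|<\delta^*$, let $\mathcal I$ be the active set at $\hat v$. Lemma 2.1 gives $\tilde v\in\mathcal C_{\mathcal I}\cap\Omega$ with $\|\tilde v-\hat v\|\le C_4\|d\|$, where $C_4$ can be taken to be the same for all $\mathcal I$. Since $N_{\mathcal C}(\hat v)\subseteq N_{\mathcal C}(\tilde v)$, the inclusion in Lemma 2.2 shows that $(\tilde v,\hat\lambda)\in S(u')$, where

$$4L(u'-u)=d_v+Q(\tilde v)-Q(\hat v)+4L(\tilde v-\hat v).$$

By (7), $\operatorname{dist}(\hat w,S(u))\le\|\tilde v-\hat v\|+\kappa\|u'-u\|\le C_5\|d\|$, with $C_5$ independent of $u$ and $w$. Hence

$$\operatorname{dist}(w,S(u))\le(1+C_2C_5)\|w-\hat w\|.$$

In both cases (19) follows from the last inequality of Lemma 2.2. □

**Theorem 4.2** *Let $\mathcal X,\mathcal Y$ be polyhedral, let $\Omega$ be bounded, and let $w^0\in\mathcal W$. For every sufficiently large integer $n_0$, criterion* (9) *holds at all steps if Step* 1 *consists of $n_0(1+j_{k-1}+j_k)$ KLW iterations. For each $N=2^K$, the point $w^N$ is then obtained after at most $3n_0N$ KLW iterations, and*

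$$\big\|w^N-P_{\mathcal W}[w^N-F(w^N)]\big\|\le\frac{12LR}N+\frac{(2+L+\|M\|)R}{20N^2}.\tag{20}$$

*The threshold for $n_0$ depends only on $\kappa$, $C_3$, $\operatorname{diam}\Omega$ and $R=\operatorname{dist}(w^0,S(v^*))$.*

*Proof* Put $\bar D=3\operatorname{diam}\Omega+2R$ and $\bar E=4\kappa\bar D$. By (19), for large $n_0$, any $n_0$ consecutive iterations reduce an error of size at most $\bar E$ by the factor $(70\kappa)^{-2}$. So (9) holds at step $k$ as soon as $E_k\le\bar E$. This is true for $k=1$, because $E_1\le2\kappa R$.

Suppose that (9) holds at the steps $1,\dots,t$. By Lemma 4.3, (14) holds for all $k\le t$. Let $k\le t$ and $l=k-2^{j_k}$. If $l=0$, then $D_k\le\operatorname{diam}\Omega+R+2\varepsilon_1\le\bar D$. If $l\ge1$, then

$$D_k\le\|\bar v^k-\bar v^l\|+\|\bar v^l-z^l\|+2\varepsilon_{l+1}\le\operatorname{diam}\Omega+\tfrac23D_l.$$

By induction on $k$, $D_k\le\bar D$ for all $k\le t$. Thus $E_{t+1}\le4\kappa D_t\le\bar E$, and (9) holds at step $t+1$. The iteration count follows from (11).

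Let $\bar w$ be a point of $S(u^N)$ nearest to $w^N$. Then $(4Lp^N,0)\in F(\bar w)+N_{\mathcal W}(\bar w)$. So the residual in (20), evaluated at $\bar w$, is at most $4L\|p^N\|$. This residual is Lipschitz continuous on $\mathcal W$ with constant $2+L+\|M\|$, and (20) follows from (18). □

In particular, after $t\ge3n_0$ splitting steps the latest reported point has KKT residual $O(1/t)$.

### 4.3 Total cost without block constraints

Now let $\mathcal C=\mathbb R^n$ and $M\ne0$. Suppose that the nonzero singular values of $M$ lie in a known interval $[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$, and put $\chi=\sigma_+/\sigma_-$. To obtain a linear dependence on $\chi$, we use a tracking step (compare [24]) with Chebyshev acceleration [25] as the inner method.

Let $\mathcal T$ be the Chebyshev polynomial of degree $\lceil2\chi\rceil$. Define

$$\vartheta(a)=\frac{\sigma_+^2+\sigma_-^2-2a}{\sigma_+^2-\sigma_-^2},\qquad\varphi(a)=\frac{1+\mathcal T(\vartheta(a))}{1+\mathcal T(\vartheta(0))},\qquad\Pi=I-\varphi(M^TM).$$

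We have $\mathcal T(\vartheta(0))\ge\frac12\big(\frac{\chi+1}{\chi-1}\big)^{2\chi}\ge\frac12\mathrm e^4>7$. Hence $\varphi(0)=1$ and $0\le\varphi\le\frac14$ on $[\sigma_-^2,\sigma_+^2]$. The vector $\Pi(v-v^*)$ is a polynomial in $M^TM$ applied to $M^T(Mv-b)$. It can therefore be computed without knowing $v^*$, by $\lceil2\chi\rceil$ products with each of $M$ and $M^T$.

Take $\mathcal E=\operatorname{ran}M^T$ and $w=(v,\zeta)$, where $4L\zeta$ stands for $M^T\lambda$. Let $S(u)$ consist of the single point $(J(u),\zeta(u))$, where

$$\zeta(u)=\frac{Q(J(u))}{4L}+J(u)-u.$$

By (6), $\zeta(u)\in\mathcal E$. One inner step is

$$v'=u+\zeta-\frac{Q(v)}{4L},\qquad v^+=v'-\Pi(v'-v^*),\qquad\zeta^+=\zeta-\Pi(v'-v^*).\tag{21}$$

**Lemma 4.5** *The family $S$ is $2$-stable, and step* (21) *at least halves the distance to $S(u)$.*

*Proof* The maps $J$ and $\zeta(\cdot)$ are Lipschitz continuous with constants $1$ and $\frac54$. This gives the first claim.

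Put $a_1=\zeta-\zeta(u)\in\mathcal E$ and $a_2=(Q(v)-Q(J(u)))/(4L)$. Then $v'-J(u)=a_1-a_2$ and $\Pi(J(u)-v^*)=0$. Hence

$$v^+-J(u)=(I-\Pi)a_1-(I-\Pi)a_2,\qquad\zeta^+-\zeta(u)=(I-\Pi)a_1+\Pi a_2.$$

We have $\|(I-\Pi)a_1\|\le\frac14\|a_1\|$ and $\Pi^2+(I-\Pi)^2\preceq I$. So the new distance is at most

$$\frac{\sqrt2}4\|a_1\|+\frac14\|v-J(u)\|\le\frac{\sqrt3}4\operatorname{dist}(w,S(u)).\qquad\square$$

**Theorem 4.3** *Let $\mathcal C=\mathbb R^n$, and let Step* 1 *consist of $15+j_{k-1}+j_k$ steps* (21). *Put $R^2=\|v^0-v^*\|^2+\|\zeta^0-Q(v^*)/(4L)\|^2$.*

(a) *For $N=2^K$, computing $w^N$ takes at most $17N$ evaluations of $Q$ and $17N\lceil2\chi\rceil$ products with each of $M$ and $M^T$. Moreover,*

$$\|Q(v^N)-4L\zeta^N\|\le\frac{13LR}N,\qquad\operatorname{dist}(v^N,\Omega)\le\frac R{40N^2}.$$

(b) *Suppose that $Q$ is strongly monotone on $\Omega$ with a known modulus $\mu\in(0,L]$. Let $N$ be the least power of two with $N\ge62L/\mu$, and restart the method from $w^N$ after every $N$ steps. For $0<\epsilon\le R/2$, a point with $\|v-v^*\|\le\epsilon$ is found with*

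$$O\Big(\frac L\mu\log\frac R\epsilon\Big)\ \text{evaluations of }Q\qquad\text{and}\qquad O\Big(\chi\frac L\mu\log\frac R\epsilon\Big)\ \text{products}.$$

*The hidden constants are absolute.*

*Proof* (a) Since $2^{15}>140^2$, Lemma 4.5 gives (9) with $\kappa=2$. The counts follow from (11). We have $Q(\bar v^N)-4L\zeta(u^N)=4Lp^N$, and therefore

$$\|Q(v^N)-4L\zeta^N\|\le4L\|p^N\|+5Le_N,\qquad\operatorname{dist}(v^N,\Omega)\le e_N.$$

Both bounds now follow from (18).

(b) Strong monotonicity gives $\mu\|\bar v^N-v^*\|\le4L\|p^N\|$. Hence $\|u^N-v^*\|\le5(L/\mu)\|p^N\|$. By (7) and (18),

$$\operatorname{dist}(w^N,S(v^*))\le e_N+2\|u^N-v^*\|\le\frac{31L}{\mu N}R\le\frac R2.$$

So $\lceil\log_2(R/\epsilon)\rceil$ runs suffice, and each has $N<124L/\mu$. □

## 5 Examples

### 5.1 Divergence of the unmodified method

We show that a large penalty does not make KLW safe under (A1)-(A3).

**Proposition 5.1** *Let $H=\beta I$ with any $\beta>0$, and let $r_0=s_0>(1-\nu)\beta/\nu$. There is a linear problem satisfying* (A1)-(A3), *with $\mathcal X=\mathcal Y=\mathbb R^2$ and the constraint $x=y$, on which KLW diverges geometrically from some starting point.*

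*Proof* Identify $\mathbb R^2$ with $\mathbb C$. For $\epsilon,\omega>0$ let

$$a=\epsilon(1+\mathrm i),\qquad f(x)=(a+\mathrm i\omega)x,\qquad g(y)=(-a+\mathrm i\omega)y,$$

with $A=I$, $B=-I$ and $b=0$. The mapping $f+g$ is skew, so $Q$ is monotone on $\Omega$, and $v^*=0$ is a solution.

Fix $r=s=r_0$ in (3). Then $d=F(\hat w)=K_\omega w$ for a complex matrix $K_\omega$ that is continuous in $\omega$. By (5),

$$d=\big((r-a-\mathrm i\omega)\Delta x,\ (r+a-\mathrm i\omega)\Delta y,\ \Delta\lambda/\beta-\Delta x+\Delta y\big).\tag{22}$$

For $\omega=0$, the equation $d=0$ forces $w=\hat w$ and $F(w)=0$. So the kernel of $K_0$ is spanned by $(1,1,a)$. As $\omega\to0$, there are therefore eigenvalues $\mu_\omega\to0$ of $K_\omega$ with eigenvectors $w_\omega\to(1,1,a)$. Their predictors have the same limit.

The functional $\ell(w)=x+y-a\lambda$ satisfies $\ell(F(w))=\mathrm i\omega(x+y)$. We apply it to $\mu_\omega w_\omega=F(\hat w_\omega)$ and obtain

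$$\frac{\mu_\omega}\omega\to\frac{2\mathrm i}{2-a^2}=\frac{\mathrm i-\epsilon^2}{1+\epsilon^4}.$$

Hence $\operatorname{Re}\mu_\omega<0$ for small $\omega$.

By (22), $(w_\omega-\hat w_\omega)/\mu_\omega\to(1/r,1/r,0)$ when first $\omega\to0$ and then $\epsilon\to0$. In this limit, (4) and its analogue for $y$ become $\beta\le\nu(r+\beta)$, which holds strictly. Also $\alpha\to1/r$.

So, for suitable small $\epsilon$ and $\omega$, the first trial is accepted at $w_\omega$ and $\alpha>0$. The acceptance tests and $\alpha$ do not change when $w$ is multiplied by a nonzero complex number. The iterates are therefore $(1-\gamma\alpha\mu_\omega)^kw_\omega$, and $|1-\gamma\alpha\mu_\omega|>1$. □

### 5.2 Decentralized problems

Suppose that each agent $i$ in a connected network holds an $L$-Lipschitz mapping $f_i$. The agents seek a zero of the average of the $f_i$. This average is $\mu$-strongly monotone, but the individual $f_i$ need not be monotone.

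Let $W$ be a symmetric positive semidefinite gossip matrix whose kernel consists of the constant vectors. Let $\chi_W$ be the ratio of its largest and smallest nonzero eigenvalues. Take $Q=(f_i(x_i))_i$, $M=W^{1/2}\otimes I$ and $b=0$.

Steps (10) and (21) then use only local operations and products with $W$, each of which is one communication round. Theorem 4.3(b) gives

$$O\Big(\frac L\mu\log\frac R\epsilon\Big)\ \text{evaluations per agent}\qquad\text{and}\qquad O\Big(\sqrt{\chi_W}\,\frac L\mu\log\frac R\epsilon\Big)\ \text{rounds}.$$

These are the orders of the lower bounds in [14] for linear-span gossip methods, which hold even when every $f_i$ is strongly monotone. So the loss of local monotonicity costs at most a constant factor.

### 5.3 Traffic equilibria with capacities

In the traffic model of [4], the path flows $x\ge0$ and the slacks $y\ge0$ satisfy $A^Tx+y=b$, where $A$ is the path-link incidence matrix. Every path uses a link, so $\Omega$ is a polytope. Theorem 4.2 applies to Lipschitz costs that are monotone for flows within the capacities. No monotonicity is needed for the overloaded flows that the iterates may visit.

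## 6 Conclusions

We have given an inexact criterion under which a linearly convergent inner method, warm started on Lipschitz stable subproblems, needs only a bounded average number of iterations. Together with the dyadic correction, it yields a deterministic $O(1/t)$ residual rate for mappings that are monotone only on the feasible set. We verified the hypotheses for polyhedral block sets with a bounded feasible set, and for problems without block constraints. The total cost for general convex block sets is not covered. The constants have not been optimized, and the method has not been tested numerically.
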